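\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\def\x{{\mathbf x}}\def\y{{\mathbf y}}\def\z{{\mathbf z}}
\def\w{{\mathbf w}}\def\cc{{\mathbf c}}\def\f{{\mathbf f}}
\def\E{{\bf E}}\def\T{{\mathcal T}}\def\PP{{\mathcal P}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
{\theoremstyle{definition}\newtheorem{remark}{Remark}}

\begin{document}
\title{Measuring dependence (without a representation)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what one sample path reveals about the dependence between $N$ finite-valued, jointly stationary ergodic time series, if the answer must not change when each series is separately and invertibly recoded. For one aperiodic series, Ornstein and Weiss showed that only the entropy rate can be learned. Two results are obtained for arbitrary $N$. First, on aperiodic series with zero mutual information rate, every consistently estimable invariant is a continuous function of the individual entropy rates. Hence no such invariant detects dependence that the rate misses. Second, among the invariants that can be estimated despite a vanishing fraction of corrupted observations, there is a complete one: the empirical block distribution estimates it almost surely, and all the others are functions of it. It is infinite-dimensional already for $N=2$. The proof shows that, up to arbitrarily small entropy, every ergodic tuple of series is a separate recoding of an i.i.d.\ tuple.
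\end{abstract}

\section{Introduction}
To cluster stationary ergodic time series into independent groups, Ryabko \cite{R17} needed a measure of dependence that can be estimated under ergodicity alone. He considered two. The mutual information rate is a property of the sources themselves: it is unchanged if one of the series is delayed, invertibly filtered or enciphered. However, it can vanish for dependent series. His sum-information vanishes exactly under independence, but it depends on how the data are written down. For two copies of an i.i.d.\ series, it can be made arbitrarily small by delaying one copy.

One would like to know whether some measure has both virtues and, more generally, what the available measures are. We formulate the problem as follows.

{\em Which properties of $N$ jointly stationary ergodic time series can be estimated consistently and are unchanged when each series is separately and invertibly recoded?}

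For $N=1$ the answer is a theorem of Ornstein and Weiss \cite{OW07}: on aperiodic finite-valued processes, only continuous functions of the entropy rate. For $N>1$ there are two new difficulties. Each recoding sees only its own series, so the recodings cannot in general even agree on where a block begins. Moreover, the natural guess, that only the entropy rates of subsets of the series can be learned, is false.

\noindent{\bf The main results}, all for finite alphabets and without mixing assumptions, are the following.
\begin{itemize}
\item On aperiodic series with zero mutual information rate, every estimable invariant is a continuous function of the individual entropy rates (Theorem~\ref{t:zero}). So no measure has both virtues.
\item There is a complete robustly estimable invariant $\tau$. It has a strongly consistent estimator that tolerates a zero-density set of corrupted observations, and every invariant with such an estimator is a function of $\tau$. If the tolerance is required to be uniform, the estimable invariants are exactly the functions of $\tau$ that are uniformly continuous over each alphabet (Theorem~\ref{t:main}).
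\item In the metric space where $\tau$ takes values, i.i.d.\ tuples are dense, and the mutual information rate is the distance to independence up to a factor $2N$ (Theorem~\ref{t:iid} and Corollary~\ref{c:dense}).
\item For $N=2$ this space is infinite-dimensional. Wyner's common information rate is estimable, but not robustly, so the automatic continuity found by Ornstein and Weiss fails for pairs (Section~\ref{s:ex}).
\end{itemize}
We do not classify the invariants that are estimable only non-robustly when the mutual information rate is positive.

\noindent{\bf Related work.}
Gutman and Hochman \cite{GH} extended the theorem of \cite{OW07} to smaller classes of single processes. Yao \cite{Y} proved the conjecture of \cite{R17} that independence has no consistent test, and Yao and Zhou \cite{YZ} traced the obstruction to shared eigenvalues. These impossibility results concern one invariant, the indicator of independence; Theorem~\ref{t:zero} concerns all of them. Its proof uses the alternating constructions of \cite{OW07,R10}. It also uses the observation of \cite{R17}, developed in \cite{YZ}, that independent copies of a rotation are locked together in each ergodic component. Here that effect serves to synchronize separate recodings.

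The distance that defines $\tau$ is a process version of the asymptotic Kolmogorov--Sinai distance of Matveev and Portegies \cite{MP}. They studied it for i.i.d.\ tuples, showed that it sees more than entropies, and obtained limits for certain other processes, including Markov chains. What is added here is the treatment of all ergodic tuples, the estimation theorem and its converse. Entropy rates of separate encodings of ergodic sources are studied in \cite{Ku}. Our estimator is the block estimator of \cite{OW90}, used in a different metric. The proof of Theorem~\ref{t:iid} borrows short lists of random permutations from Ahlswede \cite{Ah} and soft covering from Wyner \cite{W}. Low-entropy rearrangements of a single process appear in \cite{Ru}.

\noindent{\bf Organization.}
Section~\ref{s:pre} contains the definitions. Section~\ref{s:zero} treats zero mutual information rate and Section~\ref{s:gen} the general case. Section~\ref{s:ex} gives examples, and Section~\ref{s:fut} lists open questions.

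\section{Set-up and preliminaries}\label{s:pre}
Processes are two-sided and take finitely many values from a fixed countable set. The shift is denoted by $T$, and logarithms are binary. A {\em tuple} $\x=(\x_1,\dots,\x_N)$, where $\x_i=(X^i_t)_{t\in\mathbb Z}$, is a jointly stationary ergodic process with values $X_t$ in an alphabet $A=A_1\times\dots\times A_N$. It is {\em aperiodic} if no $\x_i$ is periodic. A {\em joining} is a jointly stationary coupling. We write $h$ for the entropy rate and $h(\x|\y):=h(\x,\y)-h(\y)$. The mutual information rate is $I_\infty(\x):=\sum_i h(\x_i)-h(\x)$.

\begin{definition}[Invariants]
A tuple $\y$ is a {\em recoding} of $\x$ if, under some joining, $\x_i$ and $\y_i$ generate the same $\sigma$-algebra up to null sets for every $i$. An {\em invariant} is a function $J$ from laws of tuples to a metric space $(M,d)$ that is unchanged by recoding.
\end{definition}

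An {\em $\epsilon$-corruption} of $\x$ is a random sequence $X'_1,X'_2,\dots$ over a finite alphabet such that, almost surely, $\{t:X'_t\ne X_t\}$ has upper density at most $\epsilon$. It may depend on $\x$ arbitrarily and may use new symbols.

\begin{definition}[Consistency and robustness]
An estimator is a sequence of maps $S_n$ from samples of length $n$ to $M$. It is {\em consistent} for $J$ if $S_n(X_{1..n})\to J(\x)$ in probability for every tuple $\x$, and {\em strongly consistent} if the convergence is almost sure. It is {\em robust} if $S_n(X'_{1..n})\to J(\x)$ in probability for every $0$-corruption of every $\x$. It is {\em uniformly robust} if for every alphabet $A$ and $\eta>0$ there is $\epsilon>0$ such that
$$P\big(d(S_n(X'_{1..n}),J(\x))>\eta\big)\to0$$
whenever $X'$ is an $\epsilon$-corruption of $\x$ and both take values in $A$.
\end{definition}
A $0$-corruption does not change limiting frequencies of words. Thus the empirical sum-information of \cite{R17}, for example, is robust in this sense.

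\begin{definition}[Entropy distance]
For tuples $\x,\y$ let
$$D(\x,\y):=\inf_{\text{joinings}}\ \sum_{i=1}^N\big(h(\x_i|\y_i)+h(\y_i|\x_i)\big).$$
Let $\T_N$ be the metric space obtained by identifying tuples at distance $0$, and let $\tau(\x)\in\T_N$ be the class of $\x$.
\end{definition}
The triangle inequality follows by gluing two joinings conditionally independently over their common marginal. Clearly $\tau$ is an invariant. If $\x,\y$ have alphabet $A$ and $P(X_0\ne Y_0)\le\epsilon\le1/2$ under some joining, then Fano's inequality gives
\begin{equation}\label{e:fano}
D(\x,\y)\le 2N\big(H_2(\epsilon)+\epsilon\log|A|\big),
\end{equation}
where $H_2$ is the binary entropy.

A $T^L$-invariant process becomes stationary after a uniform random shift in $\{0,\dots,L-1\}$, and its entropy rates per time step do not change. For a law $q$ on $A^m$, let $\langle q\rangle$ be the tuple obtained in this way from a concatenation of independent blocks with law $q$. It is ergodic, and $h(\langle q\rangle)=H(q)/m$.

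We use the standard facts of ergodic theory freely (see \cite{Sh}), as well as the following two results.

\noindent{\bf Krieger's theorem} \cite{Kr}. An invertible aperiodic ergodic system with entropy less than $\log K$, where $K$ is an integer, has a generating partition into at most $K$ sets.

\noindent{\bf Marton's inequality} \cite{Ma}. A law $Q$ on sequences of length $n$ can be coupled with $q^{\otimes n}$ so that the expected fraction of disagreements is at most $\sqrt{\mathrm{KL}(Q\|q^{\otimes n})/n}$.

\section{Zero information rate}\label{s:zero}
No robustness is assumed in this section.

\begin{theorem}\label{t:zero}
Let $J$ be an invariant of aperiodic tuples, with an estimator $S_n$ that is consistent on them. There is a continuous $F:[0,\infty)^N\to M$ such that
$$J(\x)=F\big(h(\x_1),\dots,h(\x_N)\big)$$
for every aperiodic tuple with $I_\infty(\x)=0$.
\end{theorem}
For $N=1$ the condition $I_\infty=0$ is vacuous, and this is the theorem of \cite{OW07}. We first prove the statement for tuples whose coordinates share a clock. We then show that an estimator cannot tell whether they do.

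\subsection{Two lemmas}
Say that a stationary law {\em has value} $a\in M$ if almost all its ergodic components are aperiodic tuples with $J=a$. Under such a law, $S_n\to a$ in probability. A {\em cylinder event} is one that depends on $X_{1..e}$ for some $e$.

\begin{lemma}\label{l:alt}
Fix an alphabet. For each $k\ge1$ let $\PP_k$ be a non-empty family of stationary laws over it that have value $a_k$. Let $\epsilon_k>0$ and $\sum_k\epsilon_k\le1/4$. Suppose that for each $\mu\in\PP_k$ and each cylinder event $E$ there is $\nu\in\PP_{k+1}$ with $\nu(E)\ge\mu(E)-\epsilon_k$. Then the sequence $a_k$ converges.
\end{lemma}
\begin{proof}
Let $G_k(n)$ be the event that $d(S_n,a_k)<1/k$ and no $X^i_{1..n}$ has a period of length at most $k$. Under each law in $\PP_k$ its probability tends to $1$.

Start with any $\mu_1\in\PP_1$. Given $\mu_k$, choose $n_k>n_{k-1}$ with $\mu_k(G_k(n_k))\ge1-2^{-k-2}$, and put $E_k:=\bigcap_{l\le k}G_l(n_l)$. Then choose $\mu_{k+1}\in\PP_{k+1}$ with $\mu_{k+1}(E_k)\ge\mu_k(E_k)-\epsilon_k$. Summing the losses, $\mu_k(E_k)\ge1/2$ for all $k$.

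A weak limit point of the $\mu_k$ is stationary and gives mass at least $1/2$ to each $E_l$, hence to $E_\infty:=\bigcap_lE_l$. So some ergodic law $\nu$ has $\nu(E_\infty)>0$. No coordinate of a path in $E_\infty$ is periodic, so $\nu$ is aperiodic, and $S_n\to J(\nu)$ in $\nu$-probability. Since $d(S_{n_k},a_k)<1/k$ on $E_\infty$, we get $a_k\to J(\nu)$.
\end{proof}

Call a tuple {\em clocked} if, for every $L$ and $i$, there is a $\mathbb Z/L$-valued function $\theta_i$ of $\x_i$ with $\theta_i\circ T=\theta_i+1$. A clocked tuple is aperiodic. The differences $\theta_i-\theta_j$ are shift-invariant, hence constant. Thus time is divided into intervals of length $L$ in a way that every coordinate can determine by itself.

\begin{lemma}\label{l:emb}
Let $\z$ be a tuple over $A$ with $I_\infty(\z)=0$, and let $0<\gamma\le1/8$. Let $\x$ be a clocked tuple such that, for all $i$,
$$h(\x_i)\le h(\z_i)+\gamma,\qquad h(\x_i)\le\log|A_i|-1.$$
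For every cylinder event $E$ there is a recoding $\x'$ of $\x$ over $A$ with $P(\x'\in E)\ge P(\z\in E)-6\gamma$.
\end{lemma}
\begin{proof}
Since $I_\infty(\z)=0$, equality holds throughout in
$$nh(\z)=H(Z_{1..n}|Z_{\le0})\le\sum_iH(Z^i_{1..n}|Z_{\le0})\le\sum_iH(Z^i_{1..n}|Z^i_{\le0})=n\sum_ih(\z_i).$$
So the words $Z^i_{1..n}$ are independent given $Z_{\le0}$, and the conditional law $Q_i$ of $Z^i_{1..n}$ equals its law given $Z^i_{\le0}$. By the chain rule and the ergodic theorem,
\begin{equation}\label{e:smb}
-\tfrac1n\log Q_i(Z^i_{1..n})\to h(\z_i)\quad\text{a.s.}
\end{equation}

{\em Framing.} Let $E$ depend on the first $e$ symbols, and fix an integer $\ell\ge(e+2\log|A|)/\gamma$. Let $n$ and $s$ be multiples of $\ell$ with $n\to\infty$ and $s/n\to4\gamma$. Name two letters of each $A_i$ as $0$ and $1$. To {\em frame} a word of length $n+s$, cut it into pieces $u_1,\dots,u_r$ of length $\ell$ and write
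$$0^{\ell+1}\,1\,u_1\,1\,u_2\,1\cdots u_r\,1.$$
The result has length $L=\ell+2+(n+s)(1+1/\ell)$. A concatenation of framed words can be parsed uniquely, by locating the runs of $\ell+1$ zeros.

Divide time into intervals of length $L$ using the clock of $\x$. The system induced by $\x_i$ on the starting points of the intervals is ergodic and aperiodic, with entropy $Lh(\x_i)$. By Krieger's theorem it has a generator that assigns to each interval an index in $\{1,\dots,K_i\}$, where $K_i:=\lfloor2^{Lh(\x_i)}\rfloor+1$. We have
\begin{equation}\label{e:K}
\log K_i\le(n+s)h(\x_i)+\gamma n+O(1),
\end{equation}
so $K_i\le|A_i|^{n+s}$ for large $n$. Any choice of injections $\{1,\dots,K_i\}\to A_i^{n+s}$ now defines a recoding $\x'$: on each interval, $\x'_i$ shows the framed word assigned to the index of $\x_i$.

{\em Random injections.} Independently of $\x$, draw a past $Z_{\le0}$. Given it, draw independent words $\omega^i(j)\sim Q_i$ for $i\le N$ and $j\le K_i$. Call $(i,j)$ {\em crowded} if at least $|A_i|^s$ other indices $j'$ have $\omega^i(j')=\omega^i(j)$. If $(i,j)$ is not crowded, assign to it $\omega^i(j)$ followed by a suffix of length $s$, using distinct suffixes for equal words. Assign distinct unused words to the crowded indices.

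By Markov's inequality, a given $(i,j)$ is crowded with probability at most
$$P\big(Q_i(Z^i_{1..n})>2^{-n(h(\z_i)-\gamma)}\big)+K_i\,2^{-n(h(\z_i)-\gamma)}|A_i|^{-s}.$$
The first term tends to $0$ by \eqref{e:smb}. By \eqref{e:K} and the hypotheses, the second is at most $2^{3\gamma n-s+O(1)}$, which also tends to $0$.

For any fixed $j_1,\dots,j_N$, the word $(\omega^1(j_1),\dots,\omega^N(j_N))$ has the law of $Z_{1..n}$. The window $1..e$ falls inside one of the first $n/\ell$ pieces of its interval with probability
$$\frac{(n/\ell)(\ell-e+1)}{L}\ \longrightarrow\ \frac{\ell-e+1}{(\ell+1)(1+4\gamma)}\ge1-5\gamma.$$
By stationarity of $\z$, the average of $P(\x'\in E)$ over the injections is therefore at least $P(\z\in E)-5\gamma-o(1)$. For large $n$ some choice of injections is as required.
\end{proof}

\subsection{Proof of Theorem~\ref{t:zero}}
For every $\epsilon>0$ there is a clocked binary ergodic process $\cc$ with $h(\cc)=0$ and $P(C_0=1)\le\epsilon$. To obtain it, take a binary generator of the universal odometer, that is, of the map $u\mapsto u+1$ on the profinite integers. Replace each bit $g$ by the word $1g0^{R-2}$ with $R$ large, and shift at random.

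{\em Clocked tuples.} Let $\x^{(k)}$ be clocked tuples with $I_\infty=0$ and
$$|h(\x_i^{(k+1)})-h(\x_i^{(k)})|\le2^{-k}/24\quad\text{for all }i,k.$$
Choose $A$ with $\log|A_i|\ge1+\sup_kh(\x_i^{(k)})$. Let $\PP_k$ consist of the recodings of $\x^{(k)}$ over $A$; it is non-empty by Krieger's theorem. Lemmas~\ref{l:alt} and~\ref{l:emb} show that $J(\x^{(k)})$ converges.

Alternating between two tuples, we see that on clocked tuples with $I_\infty=0$ the invariant is a function $F$ of the vector of entropy rates. Every vector occurs: take independent i.i.d.\ coordinates and attach to all of them the same independent copy of $\cc$. If $F$ were discontinuous at $v$, we could choose vectors $v_j\to v$ as fast as needed, with $F(v_j)$ bounded away from $F(v)$. The sequence $v,v_1,v,v_2,\dots$ would then contradict the convergence just proved.

{\em Removing the clock.} Let $\x$ be aperiodic with $I_\infty(\x)=0$, and put $a:=F(h(\x_1),\dots,h(\x_N))$. Let $\PP$ be the family of laws of the tuples $(\x_i,\f_i)_{i\le N}$, where $\f_i$ is a binary process that is a shift-equivariant function of $\x_i$. These are recodings of $\x$ over a fixed alphabet. Let $\mathcal Q$ be the family of laws in the weak closure of $\PP$ that have value $a$. It suffices to show that $\PP$ lies in the closure of $\mathcal Q$. Indeed, Lemma~\ref{l:alt} then applies to $\PP,\mathcal Q,\PP,\mathcal Q,\dots$ and gives $J(\x)=a$.

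Fix $\f_1,\dots,\f_N$ and $\epsilon>0$, and let $\cc$ be as above. Since $\x_i$ is aperiodic, it has Rokhlin towers of height $r$ covering all but $1/r$ of the space. Writing a typical word of $\cc$ along these towers gives equivariant functions $\cc_i^{(r)}$ of $\x_i$ whose laws tend to that of $\cc$. Let $(\x,\f,\cc_1,\dots,\cc_N)$ be distributed according to a weak limit point of the joint laws as $r\to\infty$. The law $\mu$ of
$$(\x_i,\ \f_i+\cc_i\bmod2)_{i\le N}$$
lies in the closure of $\PP$. This process differs from $(\x_i,\f_i)_{i\le N}$ at any given time with probability at most $N\epsilon$.

In almost every ergodic component of $(\x,\f,\cc_1,\dots,\cc_N)$, the process $(\x,\f)$ and each $\cc_i$ keep their laws, because these laws are ergodic. In particular, $\f_i$ is still a function of $\x_i$, so $(\x_i,\f_i+\cc_i)$ generates the same $\sigma$-algebra as $(\x_i,\cc_i)$. The resulting tuple is clocked. Since $h(\cc)=0$, its individual and joint entropy rates are those of $\x$. Hence $\mu\in\mathcal Q$, and it remains to let $\epsilon\to0$.\qed

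\subsection{Impossibility results}
\begin{corollary}\label{c:no}
If a consistently estimable real-valued invariant vanishes on tuples with independent coordinates, then it vanishes on every aperiodic tuple with $I_\infty=0$. In particular, for $N\ge2$ no such invariant vanishes exactly under independence.
\end{corollary}
\begin{proof}
Products of aperiodic weakly mixing processes realize every vector of entropy rates, so $F\equiv0$. If $\mathbf u$ is aperiodic with zero entropy, then $(\mathbf u,\dots,\mathbf u)$ is dependent and has $I_\infty=0$.
\end{proof}

\begin{remark}[\bf Knowing the number of clusters does not help]
Let $\mathbf u,\mathbf v$ be independent aperiodic weakly mixing processes of zero entropy. The triples $(\mathbf u,\mathbf u,\mathbf v)$ and $(\mathbf v,\mathbf u,\mathbf u)$ each split into two independent clusters, in different ways. Comparing sum-informations tells them apart \cite[Proposition~2]{R17}. By Theorem~\ref{t:zero}, no invariant estimable on all aperiodic triples does. So the sum-information has to depend on the representation in order to do its job.
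\end{remark}

\section{The general case}\label{s:gen}
\subsection{Reduction to i.i.d.\ tuples}
We now show that the memory of a tuple can be removed at a small cost in $D$. The idea is to shuffle its blocks, using the same permutation for coordinates that are to stay dependent. A uniform random permutation has too much entropy, but a permutation drawn from a short list is enough.

Let $U_1,\dots,U_k$ be a partition of $\{1,\dots,N\}$, and write $\x_U:=(\x_i)_{i\in U}$. Only the case $k=1$ is needed for estimation.

\begin{theorem}\label{t:iid}
Let $\x$ be a tuple and $m\ge1$. Let $q_j$ be the law of a block of length $m$ of $\x_{U_j}$, and let $q:=q_1\otimes\dots\otimes q_k$. Then
$$D(\x,\langle q\rangle)\le2N\Delta,\qquad\text{where }\Delta:=H(q)/m-h(\x).$$
\end{theorem}
\begin{proof}
Let $\kappa$ be a large integer, $b:=\kappa m$ and $L:=m(b+1)$. All limits below are as $\kappa\to\infty$.

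{\em Cutting into blocks.} Split $X_{sL+1..(s+1)L}$ into $m$ segments, each consisting of $\kappa$ blocks of length $m$ and one spare symbol. Let $V_s\in A^L$ list the $b$ blocks, followed by the $m$ spare symbols. The sequence $(V_s)_{s\in\mathbb Z}$ is stationary.

The spare symbols are needed because $T^m$ may fail to be ergodic. Let $\psi$ be the conditional probability of $\{X_{1..m}=u\}$ given the $T^m$-invariant sets. By the mean ergodic theorem, the frequency of $u$ among the blocks of segment $a\in\{0,\dots,m-1\}$ of $V_0$ tends to $\psi\circ T^a$ in $L^2$. The average of these $m$ functions is $T$-invariant, so it equals $P(X_{1..m}=u)$. Thus the empirical law of the $b$ blocks tends in probability to the law of $X_{1..m}$.

Let $G$ be the product of $k$ copies of the symmetric group on $b$ elements. It acts on $A^L$: the $j$th factor permutes the $U_j$-parts of the blocks, and the spare symbols stay in place. The size of an orbit is a product of $k$ multinomial coefficients. Let $Q$ be the conditional law of $V_0$ given $X_{\le0}$. Then, in probability,
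\begin{equation}\label{e:two}
\tfrac1L\log|GV_0|\to H(q)/m,\qquad-\tfrac1L\log Q(V_0)\to h(\x).
\end{equation}
The second limit follows from the chain rule and the ergodic theorem.

{\em A short list of permutations.} Put $K:=\lceil2^{L\Delta}\rceil$. Draw $g_1,\dots,g_K$ uniformly from $G$, independently of each other and of $\x$, and let
$$Q^g(v):=\frac1K\sum_{a=1}^KQ(g_a^{-1}v).$$
By symmetry, $\E H(Q^g)=-\E\log Q^g(g_1V_0)$. Given $\x$ and $g_1$, each $g_a^{-1}g_1V_0$ with $a\ne1$ is uniform on $GV_0$. So the conditional expectation of $Q^g(g_1V_0)$ is at most $Q(V_0)/K+1/|GV_0|$. By Jensen's inequality,
$$\E H(Q^g)\ge\E\min\big\{\log K-\log Q(V_0),\ \log|GV_0|\big\}-1\ge bH(q)-o(b).$$
The last step uses \eqref{e:two} and the fact that the minimum is non-negative. Fix $g_1,\dots,g_K$ for which this bound holds with the expectation taken over $X_{\le0}$ only.

Let $\sigma_s$ be i.i.d.\ uniform on $\{1,\dots,K\}$ and independent of $\x$. Put $R_s:=g_{\sigma_s}V_s$. The entropy rate of $(R_s)$ is at least
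$$H(R_0|X_{\le0},\sigma_{<0})=\E H(Q^g).$$
Let $R'_s$ be $R_s$ without its spare symbols. Dropping them costs at most $m\log|A|$ bits, so $(R'_s)$ has entropy rate at least $b(H(q)-\eta)$, where $0\le\eta=o(1)$.

{\em Coupling with independent blocks.} The $U_j$-part of every block of $R'_s$ has law $q_j$. Hence, for all $n$,
$$\mathrm{KL}\big(R'_{1..n}\,\big\|\,q^{\otimes bn}\big)=bnH(q)-H(R'_{1..n})\le bn\eta.$$
Apply Marton's inequality, average the coupling over shifts, and take a weak limit point as $n\to\infty$. This gives a joining of $(R'_s)$ with an i.i.d.\ sequence of law $q^{\otimes b}$, in which the expected fraction of disagreeing blocks is at most $\sqrt\eta$. Glue it to $(\x,\sigma)$ conditionally independently given $(R'_s)$. Append an independent block of law $q$ to each group of $b$ independent blocks.

Let $\y$ be the concatenation of all the independent blocks, and let $\mathbf r$ be the concatenation of the $R_s$. Record $\sigma_s$ at the start of the $s$th interval of length $L$, with blanks elsewhere. The coupling of $\x,\sigma,\mathbf r,\y$ is $T^L$-invariant. After a random shift it is stationary, $\x$ keeps its law, $\y$ has the law of $\langle q\rangle$, and $\mathbf r$ and $\y$ disagree at time $0$ with probability $o(1)$. Given $\sigma$, the processes $\x_i$ and $\mathbf r_i$ determine each other. By Fano's inequality,
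$$h(\x_i|\y_i)\le h(\sigma)+h(\mathbf r_i|\y_i)\le\tfrac1L\log K+o(1)=\Delta+o(1).$$
In the same way, $h(\y_i|\x_i)\le h(\sigma)+h(\y_i|\mathbf r_i)\le\Delta+o(1)$. Sum over $i$.
\end{proof}

\begin{corollary}\label{c:dense}
Let $I:=\sum_jh(\x_{U_j})-h(\x)$ be the mutual information rate between the clusters. Then
$$I\le\inf\{D(\x,\y):\ \y_{U_1},\dots,\y_{U_k}\text{ are mutually independent}\}\le2NI.$$
The same holds with $\y$ restricted to i.i.d.\ tuples. In particular, taking $k=1$, i.i.d.\ tuples are dense in $\T_N$.
\end{corollary}
\begin{proof}
Under any joining,
$$\sum_jh(\x_{U_j})\le\sum_jh(\y_{U_j})+\sum_ih(\x_i|\y_i),\qquad h(\x)\ge h(\y)-\sum_ih(\y_i|\x_i).$$
This gives the lower bound.

For the upper bound, let $q$ be as in Theorem~\ref{t:iid}, and define an i.i.d.\ tuple $\y$ as follows. At each time, independently for each $j$, cluster $U_j$ emits a block with law $q_j$ with probability $1/m$, and blanks otherwise. Each coordinate emits its own part of the block as a single letter.

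Couple $\y$ with $\langle q\rangle$ on successive intervals of length $rm$. For the emissions of $U_j$, use the $U_j$-parts of the $r$ blocks of $\langle q\rangle$ in order, and fresh ones if these run out. The expected number of unmatched blocks per interval is $O(\sqrt r)$, and the emission times have entropy rate $H_2(1/m)$ in each coordinate. Letting $r\to\infty$ gives $D(\langle q\rangle,\y)\le NH_2(1/m)$. Finally, $\Delta\to I$ as $m\to\infty$.
\end{proof}

\subsection{The complete invariant}
\begin{definition}[Empirical estimate $\hat\tau_n$]
Fix block lengths $m=m_n\to\infty$ with $m_n=o(\log n)$. Let $\hat p_n$ be the empirical law of the $\lfloor n/m\rfloor$ consecutive non-overlapping blocks of length $m$ in the sample. Put $\hat\tau_n:=\tau(\langle\hat p_n\rangle)$.
\end{definition}

\begin{theorem}\label{t:main}\
\begin{enumerate}
\item[(i)] If $X'$ is an $\epsilon$-corruption of a tuple $\x$, both over $A$, and $0\le\epsilon<1/2$, then almost surely
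$$\limsup_{n\to\infty}D\big(\hat\tau_n(X'_{1..n}),\tau(\x)\big)\le2N\big(H_2(\epsilon)+\epsilon\log|A|\big).$$
In particular, $\hat\tau_n$ is strongly consistent and uniformly robust.
\item[(ii)] Every invariant that has a robust estimator is a function of $\tau$.
\item[(iii)] An invariant $J$ has a uniformly robust estimator if and only if, for each alphabet, it is uniformly $D$-continuous on the tuples over that alphabet. In this case $J(\langle\hat p_n\rangle)$ is such an estimator.
\end{enumerate}
\end{theorem}

For the converse statements we show that nearby tuples become recodings of each other once a sparse common annotation is added. Write $\x^{\w}:=((\x_1,\w),\dots,(\x_N,\w))$.

\begin{lemma}\label{l:side}
For every alphabet $A$ there is a finite set $B$, containing a blank $*$, with the following property. If $\x,\y$ are tuples over $A$ and $D(\x,\y)<\epsilon/2$, then there is an ergodic joining of $\x$, $\y$ and a $B$-valued process $\w$ such that $P(W_0\ne*)\le\epsilon$ and $\y^{\w}$ is a recoding of $\x^{\w}$.
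\end{lemma}
\begin{proof}
We may assume $|A|\ge2$. Choose a joining and $m\ge2/\epsilon$ such that
$$\sum_i\big(H(X^i_{1..m}|Y^i_{1..m})+H(Y^i_{1..m}|X^i_{1..m})\big)<\epsilon m/2.$$
For each of these $2N$ terms, rank the possible words by decreasing conditional probability. Encode the word of rank $r$ by the $r$th string over $A$ in order of length, starting with the empty string. This string has length at most $\min(m,\log r)$. A word of rank $r$ has conditional probability at most $1/r$, so the expected length is at most the conditional entropy.

Cut time into blocks of length $m$ with an independent uniform phase. Let $\w$ have $2N$ tracks that carry the strings for each block, padded with blanks, and one track that marks the starts of blocks. Let $*$ mean that all tracks are blank. Then $P(W_0\ne*)<\epsilon$, and given $\w$ each of $\x_i,\y_i$ is decoded from the other by a fixed rule. In almost every ergodic component these rules remain valid and $\x,\y$ keep their laws. Choose such a component with $P(W_0\ne*)\le\epsilon$.
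\end{proof}

\begin{lemma}\label{l:cont}
Let $J$ be an invariant with a robust estimator. Let $(\x,\w^{(j)})$, $j\ge1$, be ergodic joinings of a fixed tuple $\x$ with processes over a fixed finite set, such that $P(W^{(j)}_0\ne*)\le4^{-j}$. Then $J(\x^{\w^{(j)}})\to J(\x)$.
\end{lemma}
\begin{proof}
Realize all the $\w^{(j)}$ together with $\x$, conditionally independently given $\x$. We choose $0=n_0<n_1<\cdots$ and put
$$W'_t:=W^{(j)}_t\ \text{ for }n_{j-1}<t\le n_j,\qquad X'_t:=(X^i_t,W'_t)_{i\le N}.$$
Suppose $n_1,\dots,n_{j-1}$ are fixed. If $\w^{(j)}$ were used at all later times, the result would differ from $\x^{\w^{(j)}}$ at finitely many places. So, by robustness, we can choose $n_j>jn_{j-1}$ with
$$P\big(d(S_{n_j}(X'_{1..n_j}),J(\x^{\w^{(j)}}))>1/j\big)<1/j.$$

By the maximal ergodic inequality and the Borel--Cantelli lemma, almost surely the following holds for all large $j$: for every $n$, the word $W^{(j)}_{1..n}$ has at most $2^{-j}n$ non-blank symbols. For large $j$ and $n_{j-1}<n\le n_j$, the word $W'_{1..n}$ then has at most $n_{j-2}+3\cdot2^{-j}n=o(n)$ of them. Hence $X'$ is a $0$-corruption of the recoding $(\x_i,*)_{i\le N}$ of $\x$. Therefore $S_{n_j}(X'_{1..n_j})\to J(\x)$ in probability, and the claim follows.
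\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(i) First let $\y^{(n)}:=\langle\hat p_n\rangle$ be computed from the uncorrupted sample. The probability of a word of length $e$ under $\y^{(n)}$ differs from its frequency in $X_{1..n}$ by $O(e/m+m/n)$. So $\y^{(n)}\to\x$ weakly, almost surely. Also, as in \cite{OW90},
\begin{equation}\label{e:ent}
\liminf_nh(\y^{(n)})\ge h(\x)\quad\text{a.s.}
\end{equation}
To see this, count types: the number of words in $A^n$ with $H(\hat p_n)/m\le h(\x)-2\delta$ is at most
$$(n+1)^{|A|^m}|A|^m\,2^{n(h(\x)-2\delta)}=2^{n(h(\x)-2\delta)+o(n)}.$$
Those among them that have probability at most $2^{-n(h(\x)-\delta)}$ carry a total mass that is summable in $n$. The Borel--Cantelli lemma and the Shannon--McMillan--Breiman theorem give \eqref{e:ent}.

Fix $e$, and let $q$ and $q^{(n)}$ be the laws of blocks of length $e$ of $\x$ and $\y^{(n)}$. Theorem~\ref{t:iid} with $k=1$, applied to both tuples, gives
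\begin{multline*}
D(\y^{(n)},\x)\le2N\big(H(q^{(n)})/e-h(\y^{(n)})\big)\\
+D(\langle q^{(n)}\rangle,\langle q\rangle)+2N\big(H(q)/e-h(\x)\big).
\end{multline*}
Since $q^{(n)}\to q$, the middle term tends to $0$ by \eqref{e:fano}. By \eqref{e:ent}, the upper limit of the right-hand side is at most $4N(H(q)/e-h(\x))$. Letting $e\to\infty$ shows that $D(\y^{(n)},\x)\to0$ almost surely.

Now let $\hat p'_n$ be computed from $X'$. The joint empirical law of the blocks of $X$ and $X'$ defines a joining of $\langle\hat p_n\rangle$ and $\langle\hat p'_n\rangle$ with disagreement probability at most $\epsilon+o(1)$. Apply \eqref{e:fano}.

(ii) Let $D(\x,\y)=0$. Apply Lemma~\ref{l:side} over a common alphabet with $\epsilon=4^{-j}$. It gives $\w^{(j)}$ with $J(\x^{\w^{(j)}})=J(\y^{\w^{(j)}})$. By Lemma~\ref{l:cont}, the two sides tend to $J(\x)$ and $J(\y)$.

(iii) Sufficiency follows from (i). For necessity, fix $A$ and $\eta$, and let $B$ be as in Lemma~\ref{l:side}. Take $\epsilon$ from the definition of uniform robustness for the alphabet $\prod_i(A_i\times B)$. Let $\x,\y$ be tuples over $A$ with $D(\x,\y)<\epsilon/2$, and take $\w$ from the lemma. On a sample of $\x^{\w}$ the estimator tends to $J(\x^{\w})$. That sample is also an $\epsilon$-corruption of $(\x_i,*)_{i\le N}$, so $d(J(\x^{\w}),J(\x))\le\eta$. The same holds for $\y$. Since $J(\x^{\w})=J(\y^{\w})$, we get $d(J(\x),J(\y))\le2\eta$.
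\end{proof}

\section{Beyond entropy rates}\label{s:ex}
For $N=1$, Sinai's factor theorem gives $D(\x,\y)=|h(\x)-h(\y)|$, so $\tau$ is the entropy rate. We now take $N=2$. For finite-valued variables $(X,Y)$ with law $p$ and for $1\le\lambda<\infty$, put
\begin{align*}
B_\lambda(p)&:=\sup_Z\big(H(X,Y|Z)-\lambda I(X;Y|Z)\big),\\
C_\lambda(p)&:=H(p)-B_\lambda(p)=\inf_Z\big(I(X,Y;Z)+\lambda I(X;Y|Z)\big).
\end{align*}
Here $Z$ ranges over finite-valued variables coupled with $(X,Y)$. These are support functions of the Gray--Wyner region \cite{GW}; see also \cite{GS}. We have $C_1=I(X;Y)$. The size of $Z$ can be bounded by Carath\'eodory's theorem. So, by compactness, $C_\lambda$ increases as $\lambda\to\infty$ to Wyner's common information $C_\infty$ \cite{W}, in which $Z$ must make $X$ and $Y$ conditionally independent. Put $B_\infty:=H-C_\infty$.

We need two properties for finite $\lambda$. First, $B_\lambda$ is subadditive under concatenation, by the chain rule for entropy and the inequality
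$$I(X,X';Y,Y'|Z)\ge I(X;Y|Z)+I(X';Y'|Z,X,Y).$$
It is additive for independent pairs, as one sees by combining independent auxiliary variables. Second, the expression being maximized equals $(1+\lambda)H(X,Y|Z)-\lambda H(X|Z)-\lambda H(Y|Z)$. Hence, for any coupling with $(X',Y')\sim p'$,
\begin{multline}\label{e:lip}
|B_\lambda(p)-B_\lambda(p')|\\
\le(2\lambda+1)\big(H(X|X')+H(X'|X)+H(Y|Y')+H(Y'|Y)\big).
\end{multline}

For a stationary pair $\x$ with block laws $p_m$, and for $1\le\lambda\le\infty$, we can thus define
$$B_\lambda(\x):=\lim_m\frac{B_\lambda(p_m)}m=\inf_m\frac{B_\lambda(p_m)}m,\qquad C_\lambda(\x):=h(\x)-B_\lambda(\x).$$
Exchanging infima gives $B_\infty(\x)=\inf_{\lambda<\infty}B_\lambda(\x)$. By \eqref{e:lip}, the rate $C_\lambda(\x)$ is $D$-Lipschitz for finite $\lambda$. In particular, all these rates are invariants. By additivity and \eqref{e:lip}, $C_\lambda(\langle p\rangle)=C_\lambda(p)/m$ for a law $p$ on $A^m$, since the phase and the incomplete blocks of a window carry bounded entropy.

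\begin{proposition}
For every ergodic pair and every $\lambda<\infty$, almost surely $C_\lambda(\hat p_n)/m_n\to C_\lambda(\x)$. No continuous map from $\T_2$ to a Euclidean space is injective. In particular, the three entropy rates do not determine $\tau$.
\end{proposition}
\begin{proof}
The first statement follows from Theorem~\ref{t:main}(i). For the second, let $p_\rho$ be the law of two uniform signs with correlation $\rho\in(0,1)$. For this law, the best constant $c$ in
$$I(X;Z)+I(Y;Z)\le c\,I(X,Y;Z)$$
is $1+\rho$. This is two-point hypercontractivity \cite{Bo} in its entropic form \cite{Na}. Consequently,
$$\Gamma(\lambda,\rho):=\lambda C_1(p_\rho)-C_\lambda(p_\rho)=\sup_Z\big(\lambda I(X;Z)+\lambda I(Y;Z)-(1+\lambda)I(X,Y;Z)\big)$$
is zero for $\lambda\le1/\rho$ and positive for $\lambda>1/\rho$.

Let $\rho_1,\dots,\rho_r$ range over disjoint closed subintervals of $(0,1)$, and let $\x$ be i.i.d.\ with law $p_{\rho_1}\otimes\dots\otimes p_{\rho_r}$. The class $\tau(\x)$ determines the function $\lambda\mapsto\sum_a\Gamma(\lambda,\rho_a)$. The point where this function becomes positive identifies the largest $\rho_a$. Subtracting its term and repeating identifies the others. The class depends continuously on the $\rho_a$ by \eqref{e:fano}. Thus $\T_2$ contains a topological cube of every dimension, and invariance of domain finishes the proof.
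\end{proof}

\begin{proposition}
Wyner's common information rate $C_\infty$ has a strongly consistent estimator on all ergodic pairs. It has no robust estimator, and it is not $D$-continuous on aperiodic pairs.
\end{proposition}
\begin{proof}
The rate $h$ is estimable by Theorem~\ref{t:main}, so it suffices to estimate $B_\infty$. The alphabet may be taken as known, since the set of symbols seen stabilizes almost surely.

On the compact convex set of stationary laws, each rate $B_\lambda$ with $\lambda<\infty$ is an infimum of continuous functions. It is also affine: adding the label of a two-component mixture to $Z$ changes the expression defining $B_\lambda(p_m)$ by at most $1+\lambda$. Hence their decreasing limit $B_\infty$ is bounded, affine and upper semicontinuous. On a compact metrizable convex set, such a function is a decreasing limit of continuous affine functions \cite[Section~I.1]{Al}. After adding small constants and approximating, we may take these functions to be strictly decreasing and of the form $\mu\mapsto\int G_j\,d\mu$, where $G_j$ depends on finitely many of $X_1,X_2,\dots$.

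A continuous function with negative integral under all stationary laws has negative time averages everywhere, once the averages are long enough. So we can replace each $G_{j+1}$ in turn by $G_j$ plus a long time average of $G_{j+1}-G_j$. This preserves the integrals and makes $G_j$ decrease pointwise to some $G_\infty$. By monotone convergence, $\int G_\infty\,d\mu=B_\infty(\mu)$.

Let $j(n)\to\infty$ so slowly that $G_{j(n)}$ depends only on the first $n/2$ symbols. The average of $G_{j(n)}\circ T^t$ over $0\le t<n/2$ is a function of the sample. For every fixed $j$, it eventually lies between the corresponding averages of $G_\infty$ and $G_j$. By the ergodic theorem it tends to $B_\infty(\x)$ almost surely.

For the negative statements, let $\x$ consist of two independent sequences of fair bits, so that $C_\infty(\x)=0$. Cut time into blocks of length $m$ with a random phase. Let $\w$ show the inner product modulo $2$ of the two words at the start of each block, and blanks elsewhere. Then $\x^{\w}=\langle p\rangle$ for a law $p$ with $H(p)=2m$.

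If $Z$ makes the two coordinates of $p$ independent, then the inner product, which is part of both, is constant given $Z$. Two sets $S,S'\subset\mathbb F_2^m$ with constant inner product satisfy $|S||S'|\le2^m$, because a translate of $S$ is orthogonal to $S'$. So $B_\infty(p)\le m$, and $C_\infty(\x^{\w})\ge1$ for every $m$. On the other hand, $P(W_0\ne*)=1/m$ and $D(\x,\x^{\w})\le2/m$. This rules out continuity, and Lemma~\ref{l:cont} rules out a robust estimator.
\end{proof}

\section{Generalizations, future work}\label{s:fut}
\noindent{\bf Estimators that are not robust.}
The rate $C_\infty$ is discontinuous, but it is still a function of $\tau$. We do not know whether this holds for every consistently estimable invariant of aperiodic tuples. Theorem~\ref{t:zero} shows that it does where $I_\infty=0$. A first case to decide is whether some estimable invariant separates $(\mathbf u,\mathbf u)$ from $(\mathbf u,\mathbf u+\mathbf v\bmod2)$, where $\mathbf u$ consists of fair bits and $\mathbf v$ is an independent weakly mixing process of zero entropy.

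\noindent{\bf Smaller classes of processes.}
The proof of Theorem~\ref{t:zero} uses consistency on tuples with shared eigenvalues. When these are excluded, independence becomes testable \cite{YZ}, so the list of estimable invariants must be longer. It remains to be found.

\noindent{\bf Computation.}
Theorem~\ref{t:main} reduces the estimation of any $D$-continuous invariant to its evaluation on a source with independent blocks. We make no claim about the cost of that evaluation, or about the computability of $D$. It would be useful to find efficiently computable invariants that go beyond entropy rates.

\end{document}
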